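\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Haus}{\operatorname{Haus}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
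\newcommand{\HC}{$(\mathcal{H}^{\mathcal{C}})$}
\newcommand{\HG}{$(\mathcal{H}^{\mathcal{G}})$}
\newcommand{\Hd}{$(\mathcal{H}^{d})$}
\newcommand{\Hb}{$(\mathcal{H}^{\beta})$}
\newcommand{\HL}{$(\mathcal{H}^{C}_{L})$}
\newcommand{\HfR}{$(\mathcal{H}^{f,\mathcal{R}})$}

\title{Sweeping Processes with History-Dependent Moving Sets:\\ A Sharp Condition for Well-Posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prox-regular sweeping processes in Hilbert spaces in which the moving set, and not only the perturbation, depends on the history of the trajectory. Let $\omega(h)$ bound the influence of the last $h$ units of time on the set. We prove existence, uniqueness and continuous dependence, with no compactness or smoothness assumption, when $\int_0\log\log(1/\omega(h))\,dh=\infty$. The condition is sharp: for every memory measure that violates it, uniqueness fails in the plane and local existence fails in every infinite-dimensional Hilbert space, even for convex sets. We also prove an existence theorem in which compactness of the moving sets is replaced by a condition on the projections of a single point. These results contain the well-posedness and existence theorems of Godoy, Torres-Valdebenito and Vilches. As an application, we show that the second-order sweeping process with a Lipschitz convex constraint may have no solution.
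\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Moreau} describes a point which is dragged by a moving set along inward normal directions. It is a basic model in elastoplasticity and contact mechanics. Its well-posedness extends from convex to uniformly prox-regular sets; see \cite{Thibault,ET}.

Memory has mostly been introduced through the forcing term, as a delay \cite{Edmond} or as a Volterra integral \cite{CK,BHT,Vilches}. Godoy, Torres-Valdebenito and Vilches \cite{GTV} studied, on $I=[0,T]$, the inclusion
\begin{equation}\label{GTV}
\dot x(t)\in -N_{C(t,x(t))}(x(t))+f(t,x(t))+\cR(x)(t),
\end{equation}
where $\cR$ is a history-dependent operator. Their Theorem 4.1 gives existence and uniqueness when $C$ depends on time only. Their Theorem 5.1 gives existence when $C(t,\cdot)$ is Lipschitz with constant $L<1$ and $C(t,B)\cap r\B$ is relatively compact for all bounded $B$ and all $r>0$. More recently, Jourani, Narv\'aez and Vilches \cite{JNV,JNV2} treated Volterra processes with set-valued perturbations, for sets depending on time only. In these works the memory does not act on the constraint.

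When the constraint depends on the unknown, additional structure is usually required. State-dependent sets have been handled under compactness or condensing conditions \cite{KMM,CMM,JV,PTV}, or under smoothness of the boundary \cite{BKS,KMR}. Convex constraints that are nonlocal in time have been treated by compactness \cite{KMK} and by order methods \cite{Stefanelli}. In Castaing's second-order process \cite{Castaing,Bounkhel}, where the set depends on the primitive of the swept variable, the classical assumptions are compactness or anti-monotonicity.

Here we consider the problem
\begin{equation}\label{P}
\left\{
\begin{aligned}
\dot x(t)&\in -N_{\cC(t,x)}(x(t))+\cG(t,x)\quad\text{for a.e. }t\in I,\\
x(0)&=x_0,
\end{aligned}\right.
\end{equation}
where $\cC(t,x)$ and $\cG(t,x)$ may depend on the whole path $x|_{[0,t]}$. The model case is
\begin{equation}\label{Pmu}
\dot x(t)\in -N_{C(t,\cS_\mu x(t))}(x(t))+f(t,x(t))+\cR(x)(t),\qquad
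\cS_\mu x(t):=\int_I x((t-s)^+)\,d\mu(s),
\end{equation}
where $\mu$ is a finite nonnegative Borel measure on $I$ and $C(t,\cdot)$ is Lipschitz. The two theorems of \cite{GTV} correspond to $\mu=0$ and to the Dirac mass at $0$. We prove the following.
\begin{enumerate}
\item Problem \eqref{P} is well posed, without compactness, under a log-log condition on the influence of the recent past (Theorem \ref{thm:wp}). For \eqref{Pmu} the condition reads
\begin{equation}\label{loglog}
\int_0^T\log^+\log^+\frac{1}{\mu([0,h])}\,dh=\infty .
\end{equation}
\item Existence alone holds under a version of this condition for measures of non-compactness (Theorem \ref{thm:ex}). For \eqref{Pmu} with an arbitrary $\mu$, it suffices that $L\mu(\{0\})<1$ and that $u\mapsto\proj_{C(t,u)}(z)$ be a compact map for each fixed $t$ and $z$. The theorem contains the existence assertions of \cite[Theorems 4.1 and 5.1]{GTV} and \cite[Theorem 7(b)]{JNV}.
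\item Condition \eqref{loglog} is necessary, both for uniqueness and for existence in the class of all Lipschitz maps $C$ (Theorem \ref{thm:sharp}).
\end{enumerate}
This determines exactly the measures $\mu$ to which \cite[Theorem 4.1]{GTV} extends. Condition \eqref{loglog} is a strong one. It holds for delays bounded away from zero, and it holds for the kernel $\exp(-\exp(s^{-\gamma}))$ if and only if $\gamma\ge1$. It fails for constant and fractional kernels, so for those an extra hypothesis such as the one in item 2 cannot be avoided.

Several ingredients are borrowed. We freeze the path and look for a fixed point, as in \cite{GTV}. The log-log threshold comes from the scalar inequality $u\le k*u^{\theta}$, $0<\theta<1$, for which Mydlarczyk \cite{Myd} characterized the kernels admitting nontrivial solutions; Lemma \ref{lem:gronwall} is a variant of one half of his result. The nested convex hulls in Section \ref{sec:ex} are those of Darbo's theorem (see \cite{Deimling}). A non-uniqueness example for state-dependent sets appears in \cite{BKS}. Our non-existence example is in the spirit of Godunov's counterexample to Peano's theorem \cite{Godunov}, and it uses maps modeled on Kakutani's fixed-point-free map of the ball \cite{Kakutani}.

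Sections \ref{sec:pre} and \ref{sec:hyp} contain the tools and the hypotheses. Well-posedness is proved in Section \ref{sec:wp}, and the existence theorem in Section \ref{sec:ex}. Section \ref{sec:sharp} establishes the necessity of \eqref{loglog}. Section \ref{sec:app} applies the results to second-order sweeping processes.

\section{Preliminaries}\label{sec:pre}

Throughout, $\cH$ is a real Hilbert space with closed unit ball $\B$, and $\cX:=C(I;\cH)$ carries the uniform norm. We write $d_S$ for the distance function to $S$ and $\Haus$ for the Hausdorff distance. For $x\in\cX$ and $t\le T$, possibly negative, we put
$$\|x\|_t:=\max\{\|x(s)\|:0\le s\le t^+\}.$$
All measures are finite nonnegative Borel measures on $I$, and $(\nu*\phi)(t):=\int_{[0,t]}\phi(t-s)\,d\nu(s)$ for integrable $\phi$. If $x$ is absolutely continuous, Fubini's theorem shows that $\cS_\mu x$ is absolutely continuous with derivative $\mu*\dot x$.

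\subsection{Variational Analysis Tools}

Let $N_S(z)$ be the proximal normal cone to $S$ at $z$; it is empty if $z\notin S$. Given $0<\rho<\infty$, a nonempty closed set $S$ is \emph{$\rho$-uniformly prox-regular} if
\begin{equation}\label{prox}
\langle\zeta,w-z\rangle\le\frac{\|\zeta\|}{2\rho}\|w-z\|^2\quad\text{for all }z,w\in S\text{ and }\zeta\in N_S(z).
\end{equation}
In that case every $z$ with $d_S(z)<\rho$ has a unique nearest point $p=\proj_S(z)$ in $S$, and $z-p\in N_S(p)$; see \cite{CT}. Closed convex sets satisfy \eqref{prox} for every $\rho$.

\begin{lemma}\label{lem:prox}
Let $S,S_1,S_2$ be $\rho$-uniformly prox-regular.
\begin{enumerate}
\item[(a)] If $\zeta\in N_S(z)$ and $w\in\cH$, then $\langle\zeta,w-z\rangle\le\|\zeta\|\big(d_S(w)+\frac2\rho\|w-z\|^2\big)$.
\item[(b)] If $d_{S_i}(z)<\rho/8$ for $i=1,2$, then $\|\proj_{S_1}(z)-\proj_{S_2}(z)\|^2\le\frac\rho2\Haus(S_1,S_2)$.
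\end{enumerate}
\end{lemma}
\begin{proof}
For $c\in S$, \eqref{prox} gives $\langle\zeta,w-z\rangle\le\|\zeta\|\big(\|w-c\|+\frac1{2\rho}(\|w-c\|+\|w-z\|)^2\big)$. Letting $\|w-c\|\to d_S(w)\le\|w-z\|$ proves (a). With $p_i:=\proj_{S_i}(z)$, (a) yields
$$\|p_1-p_2\|^2=\langle z-p_1,p_2-p_1\rangle+\langle z-p_2,p_1-p_2\rangle\le\tfrac\rho4\Haus(S_1,S_2)+\tfrac12\|p_1-p_2\|^2,$$
which is (b).
\end{proof}

The only result on sweeping processes that we use is the following.

\begin{proposition}[{\cite[Proposition 1]{ET}}]\label{prop:ET}
Let $D\colon I\rightrightarrows\cH$ have $\rho$-uniformly prox-regular values, with $\Haus(D(t),D(s))\le|v(t)-v(s)|$ for an absolutely continuous $v$. For $g\in L^1(I;\cH)$ and $x_0\in D(0)$, exactly one absolutely continuous $x$ satisfies $x(0)=x_0$ and $\dot x(t)\in-N_{D(t)}(x(t))+g(t)$ a.e. Moreover, $\|\dot x-g\|\le\|g\|+|\dot v|$ a.e.
\end{proposition}

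\subsection{Nonlinear Analysis Tools}

For a bounded $B\subset\cH$, the Hausdorff measure of non-compactness $\beta(B)$ is the infimum of the $\eta>0$ such that finitely many balls of radius $\eta$ cover $B$. It is monotone and subadditive, it is unchanged by translations and closed convex hulls, and it vanishes exactly on relatively compact sets \cite{Deimling}. For a bounded $A\subset\cX$ and $t\le T$, set
$$A(s):=\{y(s):y\in A\},\qquad \beta_t(A):=\sup\{\beta(A(s)):0\le s\le t^+\}.$$

\begin{lemma}\label{lem:beta}
Let $B\subset\cH$ be bounded, and let $A\subset\cX$ be bounded and equicontinuous.
\begin{enumerate}
\item[(a)] If $b_j\in B$ and $w_j\rightharpoonup0$, then $\limsup\langle b_j,w_j\rangle\le\beta(B)\limsup\|w_j\|$.
\item[(b)] If $0<\eta<\beta(B)$, there are $z_j\in B$ and $z\in\cH$ with $z_j\rightharpoonup z$ and $\liminf\|z_j-z\|\ge\eta$.
\item[(c)] If $\eta>2\beta_t(A)$, then $A$ is a finite union of sets of $\|\cdot\|_t$-diameter at most $\eta$.
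\end{enumerate}
\end{lemma}
\begin{proof}
(a) Cover $B$ by finitely many balls of radius $\eta>\beta(B)$, and note that $\langle c,w_j\rangle\to0$ for each center $c$.

(b) The set $B$ is not contained in $Y+\eta\B$ for any finite-dimensional subspace $Y$. Hence we can choose $z_j\in B$ with $d_{Y_j}(z_j)>\eta$, where $Y_j:=\operatorname{span}\{z_i:i<j\}$. A subsequence converges weakly to some $z$ in the closure of $\bigcup_jY_j$, and $\|z_j-z\|\ge\eta-d_{Y_j}(z)\to\eta$.

(c) Choose $\eta'$ with $2\beta_t(A)<\eta'<\eta$. For each point $s$ of a finite grid in $[0,t^+]$, split $A$ into finitely many parts whose values at $s$ have diameter at most $\eta'$. If the grid is fine enough, equicontinuity shows that the common refinement works.
\end{proof}

\begin{definition}
A \emph{modulus} is a nondecreasing function $\omega\colon\,]0,T]\to[0,\infty[$. It is \emph{flat} if
$$\int_0^T\log^+\log^+\frac1{\omega(h)}\,dh=\infty,$$
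the integrand being $+\infty$ where $\omega$ vanishes.
\end{definition}

If $\omega$ is flat, then $\omega(0+)=0$, and $c\,\omega^\gamma$ is flat for all $c,\gamma>0$. Fix $0<a<1<b$. For $s>0$, the number of integers $n\ge0$ with $s\le a^{b^n}$ differs from $\log^+\log^+(1/s)/\log b$ by a bounded amount, and for $s=0$ both are infinite. Taking $s=\omega(h)$ and integrating, we get
\begin{equation}\label{series}
\omega\text{ is flat}\iff\sum_{n\ge0}\big|\{h\in\,]0,T]:\omega(h)\le a^{b^n}\}\big|=\infty,
\end{equation}
where $|\cdot|$ is the Lebesgue measure. The next lemma takes the place of Gronwall's inequality (compare \cite{Myd}).

\begin{lemma}\label{lem:gronwall}
Let $\omega$ be flat, $0<\theta\le1$, $M\ge0$ and $0\le m\in L^1(I)$. Let $E\colon\,]-\infty,T]\to[0,\infty[$ be nondecreasing with $E(0)=0$, and suppose that
$$E(t)^2\le M\big(\omega(h)+E(t-h)^\theta\big)+\int_0^tm(s)E(s)^2\,ds\quad\text{for all }t\in I,\ h\in\,]0,T].$$
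Then $E\equiv0$.
\end{lemma}
\begin{proof}
For fixed $h$, the first term on the right is nondecreasing in $t$. By the classical Gronwall inequality, we may therefore drop the integral after enlarging $M$, and we may assume $M\ge1$. The resulting inequality is trivial for $t<0$.

Let $0<a<1/(2M)$, $b:=4/\theta$, $a_n:=a^{b^n}$ and $h_n:=\frac12|\{\omega\le a_n^3\}|$. By \eqref{series}, $\sum h_n=\infty$. The sequence $(h_n)$ is nonincreasing, so $h_n>0$ and $\omega(h_n)\le a_n^3$. Thus, for $t\le T$,
$$E(t-h_n)\le a_{n+1}\ \Longrightarrow\ E(t)^2\le M(a_n^3+a_n^4)\le a_n^2 .$$
For large $n$ we have $E(T-h_0-\dots-h_n)=0\le a_{n+1}$. Descending induction gives $E(T)\le a_0=a$, and $a$ is arbitrarily small.
\end{proof}

\begin{lemma}\label{lem:psi}
Let $r_0\ge0$, $0\le\alpha\in L^1(I)$, and let $\nu$ be a measure with $\nu(\{0\})<1$. The operator
$$\Lambda\phi(t):=3\alpha(t)\Big(1+r_0+\int_0^t\phi(s)\,ds\Big)+(\nu*\phi)(t)$$
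has a unique fixed point $\psi$ in $L^1(I)$. If $\phi\in L^1(I)$ and $\phi\le\Lambda\phi$, then $\phi\le\psi$. In particular, $\psi\ge0$.
\end{lemma}
\begin{proof}
For $\gamma>0$, equip $L^1(I)$ with the weight $\exp(-\gamma t-3\gamma\int_0^t\alpha)$. By Fubini's theorem, $\Lambda$ is Lipschitz in this norm with constant $\gamma^{-1}+\int_Ie^{-\gamma s}d\nu(s)$. This constant tends to $\nu(\{0\})$ as $\gamma\to\infty$, so $\Lambda$ is a contraction for large $\gamma$. Since $\Lambda$ preserves order, $\phi\le\Lambda\phi$ implies $\phi\le\Lambda^n\phi\to\psi$.
\end{proof}

\section{Technical Assumptions}\label{sec:hyp}

The first two hypotheses are in force whenever we deal with \eqref{P}. Conditions on $\cG$ are only needed for $t$ outside a fixed null set.

\medskip\noindent\HC\ The map $\cC\colon I\times\cX\rightrightarrows\cH$ has $\rho$-uniformly prox-regular values, and:
\begin{enumerate}
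\item[(i)] $\cC(t,x)$ depends only on $t$ and $x|_{[0,t]}$.
\item[(ii)] For all $t\in I$ and $z\in\cH$, the function $x\mapsto d_{\cC(t,x)}(z)$ is continuous.
\item[(iii)] There are $0\le\alpha\in L^1(I)$ and a measure $\nu$ with $\nu(\{0\})<1$ such that, for absolutely continuous $x$ and $s\le t$,
$$\Haus(\cC(t,x),\cC(s,x))\le\int_s^t\Big(\alpha(\tau)(1+\|x\|_\tau)+(\nu*\|\dot x\|)(\tau)\Big)d\tau .$$
\end{enumerate}

\noindent\HG\ The map $\cG\colon I\times\cX\rightrightarrows\cH$ has nonempty closed convex values, and:
\begin{enumerate}
\item[(i)] For each $x\in\cX$, the map $\cG(\cdot,x)$ has a strongly measurable selection.
\item[(ii)] If $x_j\to x$, $w_j\in\cG(t,x_j)$ and $w_j\rightharpoonup w$, then $w\in\cG(t,x)$.
\item[(iii)] $\cG(t,x)\subset\alpha(t)(1+\|x\|_t)\B$, with $\alpha$ as in \HC, enlarged if necessary.
\end{enumerate}

The next two hypotheses describe the dependence on the path. Each requires that, for every $r>0$, there exist a flat modulus $\omega$, constants $\kappa\ge0$ and $0<\theta\le1$, and $0\le k\in L^1(I)$, such that the stated inequalities hold for all $t\in I$ and $h\in\,]0,T]$.

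\medskip\noindent\Hd\ The map $\cG$ is single-valued. For $\|x\|_T,\|y\|_T\le r$, with $\delta:=\omega(h)+\|x-y\|_{t-h}^\theta$,
$$\Haus(\cC(t,x),\cC(t,y))\le\kappa\delta,\qquad\|\cG(t,x)-\cG(t,y)\|\le k(t)\big(\|x-y\|_t+\delta\big).$$

\noindent\Hb\ For $z\in r\B$ and equicontinuous $A\subset\{\|y\|_T\le r\}$, with $\delta:=\omega(h)+\beta_{t-h}(A)^\theta$,
$$\beta(P(t,A,z))\le\kappa\delta,\qquad\beta(\cG(t,A))\le k(t)\big(\beta_t(A)+\delta\big).$$
Here $\cG(t,A):=\bigcup_{y\in A}\cG(t,y)$ and
$$P(t,A,z):=\{\proj_{\cC(t,y)}(z):y\in A,\ d_{\cC(t,y)}(z)<\rho/8\}.$$

For the model problem \eqref{Pmu} we use the hypotheses of \cite{GTV}, without compactness and without the restriction $L<1$.

\medskip\noindent\HL\ The map $C\colon I\times\cH\rightrightarrows\cH$ has $\rho$-uniformly prox-regular values, and there is an absolutely continuous $v$ with
$$\Haus(C(t,u),C(s,w))\le|v(t)-v(s)|+L\|u-w\|\quad\text{for all }t,s\in I,\ u,w\in\cH.$$

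\noindent\HfR\ The map $f\colon I\times\cH\to\cH$ is strongly measurable in $t$, is Lipschitz in $z$ on bounded sets uniformly in $t$, and satisfies $\|f(t,z)\|\le\alpha_f(t)(1+\|z\|)$ with $\alpha_f\in L^1(I)$. The operator $\cR\colon\cX\to\cX$ satisfies $\|\cR(x)(t)-\cR(y)(t)\|\le\kappa_{\cR}\int_0^t\|x(s)-y(s)\|\,ds$.

\medskip
A point $x_0$ is \emph{admissible} if $x_0\in\cC(0,x_0)$, where $x_0$ is identified with a constant path. A \emph{solution} of \eqref{P} is an absolutely continuous $x$ with $x(0)=x_0$ such that $g(t)-\dot x(t)\in N_{\cC(t,x)}(x(t))$ a.e., for some integrable selection $g$ of $\cG(\cdot,x)$.

\begin{remark}\label{rem:model}
Assume \HL, \HfR\ and $L\mu(\{0\})<1$. Put $\cC(t,x):=C(t,\cS_\mu x(t))$ and $\cG(t,x):=f(t,x(t))+\cR(x)(t)$. Then \HC\ holds with $\nu=L\mu$, and \HG\ holds. For $\|x\|_T,\|y\|_T\le r$, there is a constant $k_r$ such that
\begin{align*}
\Haus(\cC(t,x),\cC(t,y))&\le 2rL\,\mu([0,h])+L\mu(I)\|x-y\|_{t-h},\\
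\|\cG(t,x)-\cG(t,y)\|&\le k_r\|x-y\|_t .
\end{align*}
So \eqref{loglog} implies \Hd. By Lemma \ref{lem:beta}(c), the inequality for $\cG$ in \Hb\ holds for every $\mu$.
\end{remark}

\begin{remark}\label{rem:implies}
The inequalities in \Hd\ imply those in \Hb, with $(\sqrt\omega,\theta/2)$ in place of $(\omega,\theta)$, whether or not $\omega$ is flat. Indeed, apply Lemma \ref{lem:beta}(c) at the times $t$ and $t-h$, take a common refinement, and use Lemma \ref{lem:prox}(b) on each piece. With $\delta:=\omega(h)+\beta_{t-h}(A)^\theta$, this gives
$$\beta(P(t,A,z))\le\sqrt{\rho\kappa\delta},\qquad\beta(\cG(t,A))\le2k(t)\big(\beta_t(A)+\delta\big).$$
It remains to note that $\delta\le\omega(T)+r^\theta$ and $\sqrt\delta\le\sqrt{\omega(h)}+\beta_{t-h}(A)^{\theta/2}$.
\end{remark}

\section{History-Dependent Moving Sets}\label{sec:wp}

We begin with the problem obtained by freezing the path. Assume \HC\ and \HG, fix $r_0\ge0$, and let $\psi$ be given by Lemma \ref{lem:psi}. Put
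$$r:=r_0+\int_0^T\psi(s)\,ds,\qquad\chi(t):=\alpha(t)\Big(1+r_0+\int_0^t\psi(s)\,ds\Big),$$
so that $\psi=3\chi+\nu*\psi$. For an admissible $x_0\in r_0\B$, define
$$\cK(x_0):=\Big\{y\in\cX:y(0)=x_0,\ \|y(t)-y(s)\|\le\int_s^t\psi(\tau)\,d\tau\text{ for }s\le t\Big\}.$$
This set is nonempty, closed, convex and equicontinuous. Its elements are absolutely continuous, with $\|\dot y\|\le\psi$ a.e. and $\|y\|_T\le r$.

\begin{lemma}\label{lem:frozen}
Let $y\in\cK(x_0)$, and let $g\in L^1(I;\cH)$ satisfy $\|g\|\le\chi$ a.e.
\begin{enumerate}
\item[(a)] We have $\cG(t,y)\subset\chi(t)\B$. The problem $\dot x(t)\in-N_{\cC(t,y)}(x(t))+g(t)$, $x(0)=x_0$, has a unique solution $x=:X(y,g)$. It belongs to $\cK(x_0)$, and $\|\dot x-g\|\le\psi$ a.e.
\item[(b)] Every solution of \eqref{P} belongs to $\cK(x_0)$.
\item[(c)] Let $x_i=X(y_i,g_i)$, $i=1,2$, possibly with different admissible initial points in $r_0\B$. Then a.e.
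\begin{equation}\label{energy}
\frac{d}{dt}\|x_1-x_2\|^2\le2\psi\big(d_{\cC(t,y_1)}(x_2)+d_{\cC(t,y_2)}(x_1)\big)+\frac{8\psi}\rho\|x_1-x_2\|^2+2\langle g_1-g_2,x_1-x_2\rangle .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first assertion is \HG(iii). By \HC, $x_0\in\cC(0,y)$, and Proposition \ref{prop:ET} applies to $\cC(\cdot,y)$ with $\dot v=\chi+\nu*\psi$. Hence $\|\dot x-g\|\le2\chi+\nu*\psi$ and $\|\dot x\|\le3\chi+\nu*\psi=\psi$.

(b) If $x$ is a solution, Proposition \ref{prop:ET} applied to $\cC(\cdot,x)$ gives $\|\dot x\|\le\Lambda(\|\dot x\|)$. Lemma \ref{lem:psi} then gives $\|\dot x\|\le\psi$.

(c) The vectors $\zeta_i:=g_i-\dot x_i$ are normal to $\cC(t,y_i)$ at $x_i(t)$, and $\|\zeta_i\|\le\psi$. Apply Lemma \ref{lem:prox}(a) to the first two terms on the right of
$$\tfrac12\tfrac{d}{dt}\|x_1-x_2\|^2=\langle\zeta_1,x_2-x_1\rangle+\langle\zeta_2,x_1-x_2\rangle+\langle g_1-g_2,x_1-x_2\rangle .\qedhere$$
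\end{proof}

In \eqref{energy}, the distance between the sets enters to the first power, while the left side is quadratic. The solution operator is therefore only H\"older continuous in general, and the fixed-point theorem for history-dependent operators used in \cite{GTV} is not available. Nevertheless, its iterates converge.

\begin{theorem}\label{thm:wp}
Assume \HC, \HG\ and \Hd. For every admissible $x_0$, problem \eqref{P} has exactly one solution $x$. If $\|x_0\|\le r_0$, then $\|x\|_T\le r$ and $\|\dot x\|\le\psi$ a.e. The iterates $y_0\equiv x_0$, $y_{n+1}:=X(y_n,\cG(\cdot,y_n))$ converge uniformly to $x$. The map $x_0\mapsto x$ is continuous from the set of admissible points into $\cX$.
\end{theorem}
\begin{proof}
Put $\cF(y):=X(y,\cG(\cdot,y))$. By Lemma \ref{lem:frozen}, $\cF$ maps $\cK(x_0)$ into itself, and its fixed points are exactly the solutions of \eqref{P}.

Let $y\in\cK(x_0)$ and $y'\in\cK(x_0')$, with $x_0,x_0'\in r_0\B$ admissible. Set $D(t):=\|y-y'\|_t$ and $\tilde D(t):=\|\cF(y)-\cF(y')\|_t$. Fix $h$ and put $\delta(t):=\omega(h)+D(t-h)^\theta$. By \Hd\ and $\tilde D\le2r$, the right side of \eqref{energy} is at most
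$$4\kappa\psi\delta+\frac{8\psi}\rho\tilde D^2+2k(D+\delta)\tilde D\le(4\kappa\psi+4rk)\delta+m\,(D^2+\tilde D^2),\qquad m:=\frac{8\psi}\rho+k .$$
Let $M:=\int_I(4\kappa\psi+4rk)$. Since $\delta$ is nondecreasing, integration gives
\begin{equation}\label{main}
\tilde D(t)^2\le\|x_0-x_0'\|^2+M\big(\omega(h)+D(t-h)^\theta\big)+\int_0^tm\,(D^2+\tilde D^2)\,ds .
\end{equation}

Let $E_n(t)$ be the $\|\cdot\|_t$-diameter of $\cF^n(\cK(x_0))$. These sets decrease with $n$, so $E_n$ decreases to a nondecreasing function $E$ with $E(0)=0$. Take suprema in \eqref{main} and let $n\to\infty$. By dominated convergence,
\begin{equation}\label{limit}
E(t)^2\le M\big(\omega(h)+E(t-h)^\theta\big)+2\int_0^tm\,E^2\,ds .
\end{equation}
Lemma \ref{lem:gronwall} gives $E_n(T)\to0$. Hence $\cF$ has at most one fixed point, and $(y_n)$ converges uniformly to some $x\in\cK(x_0)$. By \eqref{main} and the classical Gronwall inequality,
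$$\limsup_n\|\cF(y_n)-\cF(x)\|_T^2\le Me^{\|m\|_{L^1}}\omega(h)\quad\text{for every }h .$$
As $\omega(0+)=0$, we obtain $\cF(x)=x$.

Finally, let admissible points $x_0^j$ converge to $x_0$, and let $x_j$ be the corresponding solutions. Choose $r_0\ge\sup_j\|x_0^j\|$. The function $E(t):=\limsup_j\|x_j-x\|_t$ is nondecreasing and vanishes at $0$. By \eqref{main} and Fatou's lemma it satisfies \eqref{limit}, so $E\equiv0$.
\end{proof}

By Remark \ref{rem:model} with $\mu=0$, Theorem \ref{thm:wp} contains the well-posedness assertion of \cite[Theorem 4.1]{GTV}.

\section{State-Dependent Sets and General Memory}\label{sec:ex}

Hypothesis \Hb\ constrains only the non-compact part of the dependence on the path. It therefore allows dependence on the present state and arbitrary kernels.

\begin{theorem}\label{thm:ex}
Assume \HC, \HG\ and \Hb. For every admissible $x_0$, the set of solutions of \eqref{P} is nonempty and compact in $\cX$. If $\|x_0\|\le r_0$, every solution satisfies $\|x\|_T\le r$ and $\|\dot x\|\le\psi$ a.e.
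\end{theorem}
\begin{proof}
The bounds follow from Lemma \ref{lem:frozen}(b). Write $\cK:=\cK(x_0)$. For a nonempty $A\subset\cK$, put
$$W(A):=\{g\in L^1(I;\cH):g(t)\in\cco\cG(t,A)\text{ a.e.}\},\qquad\cT(A):=\{X(y,g):y\in A,\ g\in W(A)\}.$$
The set $W(A)$ is nonempty, closed and convex, and its elements satisfy $\|g\|\le\chi$. Hence $W(A)$ is weakly compact in $L^1(I;\cH)$, and $\cT(A)\subset\cK$.

\medskip\noindent\emph{Claim 1:} There is a constant $M$, independent of $A$, $t$ and $h$, such that
$$\beta_t(\cT(A))^2\le M\Big(\sqrt{\omega(h)}+\beta_{t-h}(A)^{\theta/2}+\int_0^tk(s)\beta_s(A)^2\,ds\Big).$$

\noindent\emph{Proof of Claim 1:} The right side is nondecreasing in $t$, so it suffices to bound $\eta^2$ whenever $0<\eta<\beta(\cT(A)(t))$. Choose $x_j=X(y_j,g_j)$, with $y_j\in A$ and $g_j\in W(A)$, such that $(x_j(t))$ is as in Lemma \ref{lem:beta}(b). By equicontinuity and a diagonal argument, we may assume that $x_j(s)\rightharpoonup x(s)$ for every $s\in I$. Weak lower semicontinuity of the norm gives $x\in\cK$. Set
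$$e(s):=\limsup_j\|x_j(s)-x(s)\|,\qquad d_j(s):=d_{\cC(s,y_j)}(x(s)),\qquad\delta(s):=\omega(h)+\beta_{s-h}(A)^\theta .$$
The function $e$ is continuous, $e\le2r$ and $e(t)\ge\eta$. We first show that, at every $s$,
\begin{equation}\label{defect}
d:=\limsup_jd_j\le\sqrt{\kappa\delta e}+\frac8\rho e^2 .
\end{equation}
Since $x_j(s)\in\cC(s,y_j)$, we have $d_j\le\|x_j-x\|$. This proves \eqref{defect} if $e\ge\rho/8$. Otherwise, for large $j$, the point $p_j:=\proj_{\cC(s,y_j)}(x(s))$ exists and lies in $P(s,A,x(s))$. By \eqref{prox} and $\|x_j-p_j\|\le2\|x_j-x\|$,
$$d_j^2=\langle p_j-x,x_j-x\rangle+\langle x-p_j,x_j-p_j\rangle\le\langle p_j-x,x_j-x\rangle+\frac2\rho d_j\|x_j-x\|^2 .$$
Lemma \ref{lem:beta}(a) and \Hb\ give $d^2\le\kappa\delta e+\frac2\rho d\,e^2$, which implies \eqref{defect}.

Next, Lemma \ref{lem:prox}(a) applied to the normal vector $g_j-\dot x_j$ gives, a.e.,
$$\frac12\frac d{ds}\|x_j-x\|^2\le\psi\Big(d_j+\frac2\rho\|x_j-x\|^2\Big)+\langle g_j-\dot x,x_j-x\rangle .$$
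By Lemma \ref{lem:beta}(a) and \Hb, the upper limit of the last term is at most $k(\beta_s(A)+\delta)e$. The left side is bounded in absolute value by $4r\psi$. Fatou's lemma and \eqref{defect} therefore give, for all $\tau\in I$,
$$e(\tau)^2\le\int_0^\tau\Big[2\psi\sqrt{2r\kappa\delta}+4rk\delta+k\,\beta_s(A)^2+\Big(\frac{20\psi}\rho+k\Big)e^2\Big]ds .$$
The function $\delta$ is nondecreasing and bounded by $\omega(T)+r^\theta$. Hence the classical Gronwall inequality yields $\eta^2\le e(t)^2\le M\big(\sqrt{\delta(t)}+\int_0^tk\,\beta_s(A)^2ds\big)$, and the claim follows.\hfill$\square$

\medskip
Define $\cK_0:=\cK$, $\cK_{n+1}:=\cco\cT(\cK_n)$ and $\cK_\infty:=\bigcap_n\cK_n$. Since $\cT$ preserves inclusions, the sets $\cK_n$ decrease.

\medskip\noindent\emph{Claim 2:} The set $\cK_\infty$ is nonempty, compact and convex. It contains $\cT(\cK_\infty)$ and all solutions of \eqref{P}.

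\smallskip\noindent\emph{Proof of Claim 2:} We have $\beta_t(\cK_{n+1})=\beta_t(\cT(\cK_n))$. By Claim 1, the function $E(t):=\lim_n\beta_t(\cK_n)$ satisfies the hypotheses of Lemma \ref{lem:gronwall} with $\sqrt\omega$ and $\theta/2$. Thus $\beta_T(\cK_n)\to0$. By the Arzel\`a--Ascoli theorem, every sequence with $y_n\in\cK_n$ has a convergent subsequence, and its limit lies in $\cK_\infty$. So $\cK_\infty$ is nonempty and compact. It is convex, and $\cT(\cK_\infty)\subset\cT(\cK_n)\subset\cK_{n+1}$ for all $n$. A solution $x$ lies in $\cK_0$ and satisfies $x\in\cT(\{x\})$, so it lies in every $\cK_n$.\hfill$\square$

\medskip\noindent\emph{Claim 3:} If $y_j\to y$ in $\cK_\infty$ and $g_j\rightharpoonup g$ in $W(\cK_\infty)$, then $X(y_j,g_j)\to X(y,g)$ in $\cX$.

\smallskip\noindent\emph{Proof of Claim 3:} Write $x_j:=X(y_j,g_j)$ and $x:=X(y,g)$. By compactness, it suffices to show that $\bar x=x$ when $x_j\to\bar x$. By \HC(ii), for every $t$ we have $d_{\cC(t,y_j)}(x(t))\to0$ and
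$$\lim_jd_{\cC(t,y)}(x_j(t))=d_{\cC(t,y)}(\bar x(t))=\lim_jd_{\cC(t,y_j)}(\bar x(t))\le\lim_j\|\bar x(t)-x_j(t)\|=0 .$$
All these distances are bounded by $2r$. Also $\int_0^t\langle g_j-g,x_j-x\rangle\,ds\to0$, because $x_j-x$ converges uniformly. Integrating \eqref{energy} and passing to the limit, we get $\|\bar x(t)-x(t)\|^2\le\int_0^t\frac{8\psi}\rho\|\bar x-x\|^2ds$. Hence $\bar x=x$.\hfill$\square$

\medskip
The set $Z:=\cK_\infty\times W(\cK_\infty)$ is convex and weakly compact in $\cX\times L^1(I;\cH)$, and the weak and norm topologies agree on $\cK_\infty$. Let $\operatorname{Sel}(y)$ be the set of integrable selections of $\cG(\cdot,y)$. The map
$$\Gamma(y,g):=\{X(y,g)\}\times\operatorname{Sel}(y)$$
has nonempty convex values in $Z$.

Suppose that $y_j\to y$ in $\cK_\infty$ and that $\operatorname{Sel}(y_j)\ni g_j\rightharpoonup g$. By Mazur's lemma, $g(t)\in\bigcap_n\cco\{g_j(t):j\ge n\}$ for a.e. $t$. For such $t$ and all $w\in\cH$, \HG(ii) and (iii) give
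$$\langle w,g(t)\rangle\le\limsup_j\langle w,g_j(t)\rangle\le\sup\{\langle w,c\rangle:c\in\cG(t,y)\}.$$
Hence $g\in\operatorname{Sel}(y)$. With Claim 3, this shows that the graph of $\Gamma$ is weakly sequentially closed in $Z\times Z$. By the Eberlein--\v Smulian theorem, it is weakly compact.

The Kakutani--Fan--Glicksberg theorem \cite[Chapter 17]{AB} says that a self-map of a nonempty compact convex subset of a Hausdorff locally convex space, with closed graph and nonempty convex values, has a nonempty compact set of fixed points. We apply it to $\Gamma$. By Claim 2, the solutions of \eqref{P} are exactly the first components of these fixed points.
\end{proof}

\begin{corollary}\label{cor:proj}
Assume \HL, \HfR\ and $L\mu(\{0\})<1$. Suppose that, for all $t\in I$, $z\in\cH$ and bounded $B\subset\cH$,
\begin{equation}\label{projcomp}
\{\proj_{C(t,u)}(z):u\in B,\ d_{C(t,u)}(z)<\rho/8\}\quad\text{is relatively compact.}
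\end{equation}
Then \eqref{Pmu} has a solution for every initial point $x_0\in C(0,\mu(I)x_0)$.
\end{corollary}
\begin{proof}
By \eqref{projcomp} and Remark \ref{rem:model}, Theorem \ref{thm:ex} applies with $\omega=0$.
\end{proof}

\begin{remark}
The set in \eqref{projcomp} has at most one point if $C$ does not depend on $u$, and it is always contained in $C(t,B)\cap(\|z\|+\rho)\B$. So Corollary \ref{cor:proj} contains the existence assertions of both theorems of \cite{GTV}. Theorem \ref{thm:ex} also contains that of \cite[Theorem 7(b)]{JNV}. There $\cC$ depends on time only, and $\cG$ is the sum of locally Lipschitz terms and of a set-valued term $\Psi(t,x(t))$ with $\beta(\Psi(t,B))\le k(t)\beta(B)$. We do not recover the results for subsmooth sets \cite{JV,PTV} or for condensing maps \cite{KMM}.
\end{remark}

\begin{example}
Corollary \ref{cor:proj} is strictly more general than \cite{GTV} already for \eqref{GTV}. Let $\cH=\ell^2$, $0<L<1$, let $c\colon I\to\ell^2$ be absolutely continuous, and let $J\colon\ell^2\to\ell^2$ be any $L$-Lipschitz map. Put
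$$C(t,u):=c(t)+\{z\in\ell^2:|z_i|\le1+|J_i(u)|\text{ for all }i\}.$$
Then \HL\ holds. Projections are computed by truncating coordinates, so $\proj_{C(t,u)}(z)-c(t)$ lies in the compact set $\{w:|w_i|\le|z_i-c_i(t)|\text{ for all }i\}$. Thus \eqref{projcomp} holds. The compactness hypothesis of \cite{GTV} fails, since every $C(t,u)$ contains a ball.
\end{example}

\section{Optimality of the Condition on the Memory}\label{sec:sharp}

We now characterize the measures for which \eqref{Pmu} is well posed.

\begin{theorem}\label{thm:sharp}
Let $\mu$ be a measure on $I$ and let $L>0$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{loglog} holds. Then, under \HL\ and \HfR, problem \eqref{Pmu} has exactly one solution for every initial point $x_0\in C(0,\mu(I)x_0)$, and it depends continuously on $x_0$.
\item[(b)] Suppose that \eqref{loglog} fails, and consider
\begin{equation}\label{P0}
\dot x(t)\in-N_{C(t,\cS_\mu x(t))}(x(t))\quad\text{a.e.},\qquad x(0)=0 .
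\end{equation}
In each of the following cases there is a map $C$ with bounded convex values, satisfying \HL\ with $v(t)=2t$ and $0\in C(0,0)$, which has the stated property.
\begin{enumerate}
\item[(i)] If $\cH=\R^2$: problem \eqref{P0} has two solutions that differ at every $t>0$.
\item[(ii)] If $\dim\cH=\infty$: problem \eqref{P0} has no solution on any interval $[0,T']$, $0<T'\le T$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Condition \eqref{loglog} forces $\mu(\{0\})=0$, so (a) follows from Theorem \ref{thm:wp} and Remark \ref{rem:model}.

Assume that \eqref{loglog} fails; in particular $\mu\ne0$. After rescaling the variable $u$ and decreasing $L$, we may assume that $\mu(I)=1$ and $L\le1/3$. Both examples use a flat set which advances at unit speed and is tilted by the memory, so that it pushes the point sideways. The push takes place on intervals $J_n$ accumulating at $t=0$, and each push is triggered by the preceding, much smaller one.

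\medskip\noindent\emph{Step 1: The time scales.} Let $F(h):=\mu([0,h]\cap I)$ for $h\ge0$, and put
$$\sigma_n:=\exp(-(3/2)^n),\qquad a_n:=\sigma_n^6,\qquad\text{so that }a_{n+1}=\sigma_n^9 .$$
We claim that there are $h_n>0$ with
\begin{equation}\label{scales}
\sum_nh_n<\infty,\qquad F(h_n)\ge\sigma_n,\qquad F(h_n+2\sigma_n)\le(1+\sqrt{\sigma_n})F(h_n).
\end{equation}
By \eqref{series}, the numbers $l_n:=|\{h\in\,]0,T]:F(h)\le\sigma_n\}|$ are summable, and $F(h)>\sigma_n$ for $h>l_n$. Let $h_n:=l_n+2i_n\sigma_n$, where $i_n\ge1$ is the least integer for which the last inequality in \eqref{scales} holds. Such an integer exists because $F\le1$. By minimality, $(1+\sqrt{\sigma_n})^{i_n-1}\sigma_n\le F(h_n)\le1$. Hence $i_n\le1+2\sigma_n^{-1/2}\log(1/\sigma_n)$, so $\sum i_n\sigma_n<\infty$. This proves \eqref{scales}.

Define
$$t_n:=\sum_{i\ge n}(h_i+\sigma_i),\qquad J_n:=[t_n-\sigma_n,t_n]=[t_{n+1}+h_n,t_n].$$
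The intervals $J_n$ are disjoint and $t_n\downarrow0$. Fix $n_0$ such that
$$t_{n_0}\le T,\qquad\sigma_{n_0}\le10^{-3},\qquad8\sum_{n\ge n_0}\sigma_n\le L .$$
From now on, $n\ge n_0$.

\medskip\noindent\emph{Step 2: Proof of (i).} Define $p\colon I\to\R$ by $p(0)=0$, $\dot p=(a_n-a_{n+1})/\sigma_n$ on $J_n$, and $\dot p=0$ elsewhere. Then $p(t_n)=a_n$ and $0\le\dot p\le1$, and $p(t)>0$ for $t>0$. For $u=(u_1,u_2)\in\R^2$, let $C(t,u)$ be the segment with endpoints
$$(t,0)\quad\text{and}\quad(t-Lu_2,\,p(t)).$$
This map satisfies \HL\ with $v(t)=2t$. The path $x(t)=(t,0)$ solves \eqref{P0}, because along it the segment is vertical and the velocity is horizontal.

Let $\gamma:=L\,\cS_\mu p$ and $\tilde x(t):=(t-\gamma(t),p(t))$. The point $\tilde x(t)$ is the second endpoint of $C(t,\cS_\mu\tilde x(t))$. Hence $\tilde x$ is a solution provided that $\langle\dot{\tilde x}(t),(t,0)-\tilde x(t)\rangle\ge0$ a.e., that is,
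$$(1-\dot\gamma)\,\gamma\ge p\,\dot p .$$
Since $\gamma\ge0$ and $\dot\gamma=L\,\mu*\dot p\le1/2$, this holds outside the intervals $J_n$. For $t\in J_n$ we have $\gamma(t)\ge LF(h_n)\,p(t-h_n)\ge L\sigma_na_{n+1}=L\sigma_n^{10}$. Therefore $p\,\dot p\le\sigma_n^{11}\le\gamma/2$ on $J_n$, and (i) is proved.

\medskip\noindent\emph{Step 3: The moving set for (ii).} Let $(e_i)$ be the canonical basis of $\ell^2$, and let $V_n$ be the closed span of $\{e_i:i\ge n\}$. Define $\Phi_n\colon V_{n+1}\to V_n$ by
$$\Phi_n(z):=\frac{z+(1-\|z\|)e_n}{\|z+(1-\|z\|)e_n\|}.$$
The numerator is $\sqrt2$-Lipschitz and has norm at least $1/\sqrt2$. Normalization is $\sqrt2$-Lipschitz on vectors of such norm. So $\Phi_n$ is $2$-Lipschitz, its values are unit vectors, and $\Phi_n(z)=z$ when $\|z\|=1$.

It suffices to work in the external Hilbert sum $\cH_0:=\R\oplus\bigoplus_{n\ge n_0}V_n$. Indeed, $\cH_0$ is isometric to a closed subspace of $\cH$. If $C(t,\cdot)$ is composed with the orthogonal projection onto this subspace, every solution in $\cH$ is a solution in $\cH_0$.

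Write $u_n$ for the component in $V_n$ of $u\in\cH_0$. Let $\varphi_n$ be the symmetric tent function supported on $J_n$ with integral $1$. Thus $0\le\varphi_n\le2/\sigma_n$ and $|\dot\varphi_n|\le4/\sigma_n^2$. Put
\begin{align*}
\lambda_n(t,u)&:=a_n\varphi_n(t)\,\Phi_n\Big(\frac{u_{n+1}}{a_{n+1}F(h_n)}\Big),\\
C(t,u)&:=\Big\{(q,(p_n)_n)\in\cH_0:\ \|p_n\|\le2a_n\text{ for all }n,\quad q=t-\sum_n\langle\lambda_n(t,u),p_n\rangle\Big\}.
\end{align*}
At each time, at most one term of the sum is nonzero. The sets $C(t,u)$ are nonempty, closed, convex and bounded, and $0\in C(0,0)$. Since $a_n^2=\sigma_n^{12}$ and $a_{n+1}F(h_n)\ge\sigma_n^{10}$,
\begin{equation}\label{lambda}
\|\lambda_n\|\le2\sigma_n^5,\qquad2a_n\|\lambda_n(t,u)-\lambda_n(s,w)\|\le8\sigma_n\big(|t-s|+\|u-w\|\big).
\end{equation}
Comparing points with the same components $p_n$, we obtain
$$\Haus(C(t,u),C(s,w))\le(1+L)|t-s|+L\|u-w\| .$$

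\noindent\emph{Step 4: There is no solution.} Suppose that $x=(q,(p_n)_n)$ solves \eqref{P0} on $[0,T']$, and let $u:=\cS_\mu x$. Proposition \ref{prop:ET} gives $\|\dot x\|\le1+L+L\,\mu*\|\dot x\|$. As $1+3L\le2$, the function $\phi:=(\|\dot x\|-2)^+$ satisfies $\phi\le L\,\mu*\phi$. Integrating, we find $\phi=0$. Thus $\|\dot x\|\le2$ and $\|\dot u\|\le2$ a.e. By \eqref{lambda}, the function $\xi_n(t):=\lambda_n(t,u(t))$ is Lipschitz, with $2a_n\|\dot\xi_n\|\le24\sigma_n$.

Consider only indices $n$ with $t_n\le T'$. For a.e. $t$, we have $\langle\dot x(t),c-x(t)\rangle\ge0$ for all $c\in C(t,u(t))$. Choose $c$ by replacing $p_n(t)$ with $w$ and adjusting the first coordinate. This gives
\begin{equation}\label{block}
\langle\dot p_n-\dot q\,\xi_n,\,w-p_n\rangle\ge0\quad\text{for all }w\in V_n\text{ with }\|w\|\le2a_n .
\end{equation}
Take $w=p_n(t\pm s)$, divide by $s$ and let $s\downarrow0$. We get $\langle\dot p_n-\dot q\,\xi_n,\dot p_n\rangle=0$, so
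$$\|\dot p_n\|\le|\dot q|\,\|\xi_n\|=|\dot q|\,a_n\varphi_n .$$
In particular, $p_n$ vanishes before $J_n$ and is constant after $J_n$. On $J_n$ we have $q=t-\langle\xi_n,p_n\rangle$, and hence
$$|\dot q-1|\le24\sigma_n+8\sigma_n^{10}\le\sqrt{\sigma_n}.$$
It follows that $\|p_n\|\le(1+\sqrt{\sigma_n})a_n<2a_n$. So \eqref{block} gives $\dot p_n=\dot q\,\xi_n$, and
\begin{equation}\label{zn}
z_n:=\frac{p_n(t_n)}{a_n}=\int_{J_n}\dot q(t)\,\varphi_n(t)\,\Phi_n\Big(\frac{u_{n+1}(t)}{a_{n+1}F(h_n)}\Big)dt .
\end{equation}

Let $t\in J_n$. The vector $p_{n+1}((t-s)^+)$ equals $a_{n+1}z_{n+1}$ for $s\le h_n$. It vanishes for $s>h_n+2\sigma_n$, since then $t-s<t_{n+1}-\sigma_{n+1}$. For the remaining $s$, its norm is at most $2a_{n+1}$. Integrating against $\mu$ and using \eqref{scales}, we obtain
$$\Big\|\frac{u_{n+1}(t)}{a_{n+1}F(h_n)}-z_{n+1}\Big\|\le2\sqrt{\sigma_n}.$$
Put $\hat z_n:=\Phi_n(z_{n+1})$, a unit vector of $V_n$. By \eqref{zn}, $\|z_n-\hat z_n\|\le5\sqrt{\sigma_n}$. Since $\Phi_n$ fixes $\hat z_{n+1}$,
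$$\|\hat z_n-\hat z_{n+1}\|=\|\Phi_n(z_{n+1})-\Phi_n(\hat z_{n+1})\|\le10\sqrt{\sigma_{n+1}} .$$
These bounds are summable, so $(\hat z_n)$ converges in $\ell^2$ to a unit vector. That vector belongs to $\bigcap_nV_n=\{0\}$, a contradiction.
\end{proof}

\begin{remark}
No modulus $\omega$ that is not flat can be admitted in Theorem \ref{thm:wp} or in Theorem \ref{thm:ex}. Given such an $\omega$, let $\mu([0,h])$ be the right limit of $\min\{1,\omega\}^2$ at $h/2$. Then \eqref{loglog} fails, and $\mu([0,h])\le\min\{\omega(h),\omega(h)^2\}$ for $h>0$. Take $L<1$. By Remarks \ref{rem:model} and \ref{rem:implies}, the unsolvable problem in Theorem \ref{thm:sharp}(b)(ii) satisfies \HC, \HG, and the inequalities of both \Hd\ and \Hb\ with this $\omega$.
\end{remark}

\section{An Application to Second-Order Sweeping Processes}\label{sec:app}

In the second-order process of Castaing \cite{Castaing}, the velocity is swept by a set that depends on the position:
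\begin{equation}\label{second}
\ddot u(t)\in-N_{K(u(t))}(\dot u(t))\quad\text{a.e.},\qquad u(0)=u_0,\quad\dot u(0)=u_1\in K(u_0).
\end{equation}
A solution is a $C^1$ function $u$ whose derivative is absolutely continuous. In the unknown $x=\dot u$, this is a problem with a history-dependent moving set.

\begin{theorem}
Consider maps $K\colon\cH\rightrightarrows\cH$ that have $\rho$-uniformly prox-regular values and are Lipschitz for the Hausdorff distance.
\begin{enumerate}
\item[(a)] If $K$ satisfies \eqref{projcomp}, then \eqref{second} has a solution on $I$ for all $u_0\in\cH$ and $u_1\in K(u_0)$.
\item[(b)] If $\dim\cH=\infty$, there are such a map $K$, with bounded convex values, and initial data for which \eqref{second} has no local solution.
\item[(c)] If $\cH=\R^3$, there are such a map $K$, with compact convex values, and initial data for which \eqref{second} has two solutions.
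\end{enumerate}
\end{theorem}
\begin{proof}
(a) The map $\cC(t,x):=K(u_0+\int_0^tx(s)\,ds)$ satisfies \HC\ with $\nu=0$. With $\cG=\{0\}$, it satisfies \Hb\ with $\omega=0$. Apply Theorem \ref{thm:ex} with $x_0=u_1$.

(b), (c) Write $\cH=\R\times\cH'$, and let $\mu$ be the Lebesgue measure on $I$. It violates \eqref{loglog}, and $\cS_\mu x(t)=\int_0^tx(s)\,ds$ when $x(0)=0$. Let $C$ be the map on $I\times\cH'$ given by Theorem \ref{thm:sharp}(b). Define
$$K(\tau,w):=\{1\}\times C(\proj_I(\tau),w),\qquad u_0:=(0,0),\qquad u_1:=(1,0).$$
A function $u=(\tau,w)$ solves \eqref{second} on $[0,T']\subset I$ if and only if $\tau(t)=t$, $w(0)=0$ and $\dot w$ solves \eqref{P0} there. Both assertions now follow from Theorem \ref{thm:sharp}(b).
\end{proof}

\end{document}
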